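# Block Krylov PCA in Finite Precision: Logarithmically Many Bits Suffice at Every Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized block Krylov iteration computes a $(1+\varepsilon)$-approximate rank-$k$ PCA from $\tilde O(k/\sqrt\varepsilon)$ matrix-vector products, for any block size $1\le b\le k$. This guarantee assumes exact arithmetic, and its extension to finite precision was left open by Chen, Epperly, Meyer, Musco and Rao. We prove that it holds in floating-point arithmetic with logarithmically many bits, at every block size, when the basis is fully orthogonalized. The main step is to show that one Gaussian starting block works simultaneously for all inverse-polynomial perturbations of the matrix, including those that depend on the block. We also show that orthogonalization is needed. In Paige's error model with $B$ bits, the three-term Lanczos recurrence can require $\Omega(k^2/(B\sqrt\varepsilon))$ products.

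## 1 Introduction

**Table 1.** Guarantees for block Krylov iteration with $q$ iterations and block size $b$. See Section 1.3 for notation.

| | Block size | $q$ | Errors allowed |
|---|---|---|---|
| Musco & Musco (2015) | $k$ | $\tilde O(1/\sqrt\varepsilon)$ | none |
| Kacham & Woodruff (2021) | $k$ | $\tilde O(1/\sqrt\varepsilon)$ | in products, exponentially small in $q$ |
| Meyer et al. (2024) | $1$ | $\tilde O(k/\sqrt\varepsilon)$ | none |
| Chen et al. (2025) | any $b\le k$ | $\tilde O(k/(b\sqrt\varepsilon))$ | none |
| **Theorem 3.1** | any $b\le k$ | $\tilde O(k/(b\sqrt\varepsilon))$ | all operations rounded to $O(\log\frac{N\kappa}{\varepsilon\delta\Delta})$ bits |

Block Krylov iteration is a standard method for Principal Component Analysis (PCA) of a large matrix $A$. It repeatedly multiplies $b$ random vectors by $AA^\top$ and extracts $k$ principal directions from the span of the results. Small blocks often use fewer products, while large blocks use fewer passes over the data, so intermediate sizes are common. Chen et al. (2025) justified this practice by proving that $\tilde O(k/\sqrt\varepsilon)$ products suffice for every $b\le k$. They list the transfer of their results to finite precision as an open problem.

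Two obstacles stand in the way. First, the exact analyses involve exponential quantities. Their polynomials can be exponentially larger at the first eigenvalue than at the $k$-th, and the lower bound on the least singular value of their random Krylov matrix is exponentially small in $k/b$. A continuity argument therefore needs a number of bits that grows linearly with $q$.

Second, backward stability does not finish the proof. It shows that the computed space is an exact Krylov space of a nearby matrix. That matrix depends on the random starting block, whereas the convergence theorems require the two to be independent.

### 1.1 Related Work

**Krylov methods for PCA.** Musco & Musco (2015) proved the gap-free rate for $b=k$. Meyer et al. (2024) treated small blocks by finding a usable block of width $k$ inside the Krylov space. Chen et al. (2025) extended this approach to all $b$. We use the same two-stage plan, with a new first stage.

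**Finite precision.** Paige (1976) bounded the local errors of the Lanczos recurrence. Greenbaum (1989) showed that a perturbed run behaves like an exact run on a larger matrix with clustered eigenvalues. Musco et al. (2018) obtained logarithmic precision bounds for matrix functions and for the top singular value. They also proved degree lower bounds for polynomial approximation on such clusters. Kacham & Woodruff (2024) showed that LazySVD (Allen-Zhu & Li, 2016) works with polylogarithmic precision. That algorithm finds one direction at a time, so its products are sequential. The Householder form of Arnoldi's method is due to Walker (1988), and was shown to be backward stable by Drkošová et al. (1995).

**Inexact products.** Hardt & Price (2014) analyzed the power method under adversarial noise. Aguié et al. (2026) obtained the same tolerance at the accelerated rate, using a block of width $k$, an eigengap and tuned momentum. They avoid powers of $\lambda_1/\lambda_k$ by keeping ill-conditioned factors on the right of the iterate, as does identity (3) below. Kacham & Woodruff (2021) analyzed block Krylov iteration with $b=k$ and exponentially accurate products.

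### 1.2 Our Contributions

**(i)** We prove the $\tilde O(k/\sqrt\varepsilon)$ bound uniformly over all inverse-polynomial perturbations of the matrix and the starting block, for every $b\le k$ (Theorem 2.1).

**(ii)** We deduce that a standard floating-point implementation attains this bound with logarithmically many bits (Theorem 3.1). A small random perturbation of the input removes all gap assumptions (Corollary 3.2).

**(iii)** We show that, under worst-case errors, single-vector Lanczos without reorthogonalization can be slower by a factor $\tilde\Omega(k/B)$ (Theorem 3.4).

### 1.3 Notations

Let $A\in\mathbb R^{n\times d}$, $N=\max(n,d)$ and $M=AA^\top$. The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $u_i$. We fix $1\le b\le k<n$, assume $\lambda_{k+1}>0$, and put
$$U=[u_1,\dots,u_k],\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad \kappa=\sqrt{\lambda_1/\lambda_{k+1}}.$$
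The $b$-th order gap is
$$\Delta=\min_{1\le i\le k-b}\frac{\lambda_i-\lambda_{i+b}}{\lambda_i},$$
with $\Delta=1$ when $b=k$. The failure probability is $\delta$.

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $T_s$ for the Chebyshev polynomial of degree $s$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

### 1.4 Approximate Solutions

We use the three guarantees of Musco & Musco (2015), allowing for an output that is not exactly orthonormal. Let $A_k$ be a best rank-$k$ approximation of $A$.

**Definition 1.1.** A matrix $Z=[z_1,\dots,z_k]$ is an *$\varepsilon$-solution* if $\|Z^\top Z-I\|\le\varepsilon$ and
$$\|A-ZZ^\top A\|_\star\le(1+\varepsilon)\|A-A_k\|_\star\quad(\star\in\{2,\mathrm F\}),\qquad |z_i^\top Mz_i-\lambda_i|\le\varepsilon\lambda_{k+1}\quad(i\le k).$$

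## 2 Perturbed Block Krylov Iteration

For $G\in\mathbb R^{n\times b}$, let
$$\mathcal K_q(M,G)=\operatorname{range}[G,MG,\dots,M^{q-1}G].$$
The *Ritz values* and *Ritz vectors* of a symmetric matrix in a subspace are the eigenvalues and orthonormal eigenvectors of its compression to that subspace. The exact method draws a standard Gaussian $G$ and returns the top $k$ Ritz vectors of $M$ in $\mathcal K_q(M,G)$. We allow errors in the starting block, the iteration and the final extraction.

### 2.1 Main Result

**Theorem 2.1.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\Delta>0$. Set*
$$q=\left\lceil\frac{C}{\sqrt\varepsilon}\left(\frac kb\log\frac{k}{\delta\Delta}+\log\frac n\varepsilon\right)\right\rceil,\qquad \eta=\left(\frac{\varepsilon\delta\Delta}{n}\right)^{C}.\tag{1}$$
*With probability at least $1-\delta$ over a standard Gaussian $G\in\mathbb R^{n\times b}$, the following holds simultaneously for all symmetric $E,E'$ and all $\tilde G$ with*
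$$\|E\|,\|E'\|\le\eta\lambda_{k+1},\qquad\|\tilde G-G\|\le\eta\|G\|.\tag{2}$$
*Every subspace $\mathcal Q\supseteq\mathcal K_q(M+E,\tilde G)$ has dimension at least $k$, and the top $k$ Ritz vectors of $M+E'$ in $\mathcal Q$ form an $\varepsilon$-solution.*

**Number of products.** We have $qb=\tilde O(k/\sqrt\varepsilon)$ for every block size. For $b=k$, the bound is $q=O(\varepsilon^{-1/2}\log(n/(\varepsilon\delta)))$ and involves no gap.

**Perturbation conditions.** The perturbations may be chosen after seeing $G$. Their permitted size does not depend on $\lambda_1$ and does not decay exponentially with $q$.

**Role of the gap.** Some condition is needed when $b<k$, because an exact Krylov space sees at most $b$ directions of a repeated eigenvalue. We need no gap between $\lambda_k$ and $\lambda_{k+1}$. The bound of Chen et al. (2025) involves consecutive gaps and a condition number, and they conjectured that $\Delta$ suffices. Bound (1) has this form, apart from the factor $k/\delta$ in the first logarithm.

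**Proof sketch.** The proof is in Appendix B. Put $H=U^\top G$, and call $w\in\mathbb R^k$ *visible* if $\|H^\top w\|>\alpha\|w\|$, for an inverse-polynomial $\alpha$.

We first show that every $y\ne0$ is made visible by some polynomial $p(\Lambda)$ of degree $O(k/b)$. Visibility is relative to $\|p(\Lambda)y\|$, so the margin is polynomial even when the Krylov matrix is exponentially ill-conditioned.

We then take such a polynomial of minimal degree. Minimality lets us move its roots away from $\lambda_1,\dots,\lambda_k$ while losing only a constant factor in the margin. For the resulting polynomial,
$$p(M+E)\,\Phi=(U+\Psi)\,p(\Lambda),\tag{3}$$
where $\Phi\approx U$ does not depend on $p$ and $\Psi$ is small. The error $\Psi$ only has to be compared with $\alpha$. This yields a usable block of width $k$ in the perturbed Krylov space, and Chebyshev filtering completes the argument.

### 2.2 Tightness of the Perturbation Conditions

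The tolerance must shrink polynomially in each of $\varepsilon$, $\Delta$ and $1/n$.

**Proposition 2.2.** *Let $b=1$ and fix $\varepsilon,\Delta\in(0,1/2)$. Suppose that (2) is relaxed to allow any one of the following:*

- *(a) $\|E\|\le4\varepsilon\lambda_{k+1}$;*
- *(b) $\|E\|\le8\Delta\lambda_{k+1}$;*
- *(c) $\|\tilde G-G\|\le n^{-1/3}\|G\|$.*

*Then there are instances with gap at least $\Delta$ on which the conclusion of Theorem 2.1 fails for every $q$, with probability tending to one as $n\to\infty$.*

## 3 Application to Floating-Point PCA

### 3.1 Arithmetic Model

We use the standard model with $B$ bits. Inputs, arithmetic operations and square roots incur relative error at most $2^{-B}$, and there is no overflow or underflow.

For the final dense eigenproblem we use any backward stable symmetric eigensolver, such as the symmetric QR algorithm (Parlett, 1998). Precisely, on a symmetric $\Theta\in\mathbb R^{r\times r}$ it must return a matrix within $r^{O(1)}2^{-B}$ of the ordered, orthonormal top $k$ eigenvectors of some $\Theta+F$. Here $F$ is symmetric and $\|F\|\le r^{O(1)}2^{-B}\|\Theta\|$.

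### 3.2 Block Krylov Iteration with Householder Orthogonalization

> **Algorithm 1.** Input: $A,k,b,q$.
>
> 1. Draw a standard Gaussian $G=[y_1,\dots,y_b]$. Set $r=\min(qb,n)$.
> 2. For $j=1,\dots,r$:
>    - Compute $P_{j-1}\cdots P_1y_j$. Let $P_j$ be the Householder reflector on coordinates $j,\dots,n$ that zeroes its entries below the $j$-th. If they already vanish, take $P_j=I$.
>    - Set $v_j=P_1\cdots P_je_j$ and $y_{j+b}=A(A^\top v_j)$.
> 3. Let $\Theta$ be the symmetric part of $[v_1,\dots,v_r]^\top[y_{b+1},\dots,y_{b+r}]$.
> 4. Compute the top $k$ eigenvectors $W$ of $\Theta$. Return $Z=[v_1,\dots,v_r]W$.

The vector $y_{j+b}$ is first used $b$ steps later. The products can therefore be computed in at most $q$ batches of size at most $b$.

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\Delta>0$. Run Algorithm 1 with*
$$q\ge\frac{C}{\sqrt\varepsilon}\left(\frac kb\log\frac{k}{\delta\Delta}+\log\frac n\varepsilon\right),\qquad B\ge C\log\frac{N\kappa}{\varepsilon\delta\Delta}.$$
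*With probability at least $1-\delta$, its output is an $\varepsilon$-solution for every admissible choice of rounding errors.*

As in Meyer et al. (2024) and Chen et al. (2025), a random diagonal perturbation removes the gap assumption.

**Corollary 3.2.** *Let $0<\mu\le\varepsilon\lambda_{k+1}/(4n)$, and let $D$ be diagonal with independent entries uniform on $[0,\mu]$. Run Algorithm 1 on $[A,D^{1/2}]$ with*
$$q\ge\frac{Ck}{b\sqrt\varepsilon}\log\frac{N\lambda_1}{\mu\delta},\qquad B\ge C\log\frac{N\lambda_1}{\mu\delta}.$$
*With probability at least $1-\delta$, the output is an $\varepsilon$-solution for $A$, even if $\Delta=0$.*

**Inexact products.** The proof in Appendix C also covers approximate products, such as those from quantization or an inner solver. If all other operations are exact, each $Mv_j$ may have an adversarial error of norm $\eta\lambda_{k+1}/(2\sqrt n)$.

### 3.3 Necessity of Reorthogonalization

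In exact arithmetic, the three-term Lanczos recurrence produces the same Krylov space more cheaply. Paige (1976) showed that its floating-point version satisfies the conditions below, up to factors polynomial in the dimension.

**Definition 3.3.** A *$B$-bit Lanczos run* of length $q$ from a unit vector $g$ consists of vectors $v_0=0,\ v_1=g,\ v_2,\dots,v_q$ and scalars $\alpha_j$, $\beta_j\ge0$. They satisfy $\big|\|v_j\|^2-1\big|\le2^{-B}$ for $1\le j\le q$ and, for $1\le j<q$,
$$\|Mv_j-\beta_jv_{j-1}-\alpha_jv_j-\beta_{j+1}v_{j+1}\|\le2^{-B}\|M\|,\qquad \beta_{j+1}|v_j^\top v_{j+1}|\le2^{-B}\|M\|.$$

**Theorem 3.4.** *Let $b=1$, let $k\ge4$ be even, let $\varepsilon\in(0,1/10)$ and let $n\ge2k/\sqrt\varepsilon$. There is a diagonal $A\in\mathbb R^{n\times n}$, with $\kappa\le4k$ and $\Delta\ge\varepsilon/k^2$, for which the following holds. Suppose that*
$$\log_2n\le B\le ck,\qquad q\le\frac{ck^2}{B\sqrt\varepsilon}.$$
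*With probability at least $1-1/n$ over a uniform unit vector $g$, there is a $B$-bit Lanczos run of length $q$ from $g$ whose span contains no $\varepsilon$-solution.*

The theorem concerns the whole span, so orthogonalizing once at the end does not help. It is a lower bound in the error model. We do not claim that a particular rounding rule produces these errors.

The proof, in Appendix D, reverses the construction of Greenbaum (1989). It turns an exact run on a matrix with clustered eigenvalues into a perturbed run on the original matrix.

## 4 Conclusion

With full orthogonalization, block Krylov PCA keeps its $\tilde O(k/\sqrt\varepsilon)$ product bound at logarithmic precision for every block size. The single-vector three-term recurrence does not keep it under worst-case errors.

We have not optimized the exponent in (1), so our bounds do not certify a specific hardware format. It remains to find the best exponent and to determine how much reorthogonalization is enough.

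## A Useful Standard Results

We use Weyl's inequality, Cauchy interlacing and the Courant–Fischer formula, together with the following facts.

**Fact A.1 (Chebyshev polynomials).** Let $s\ge1$.

- We have $|T_s|\le1$ on $[-1,1]$, and $|T_s'|\ge s$ at the zeros of $T_s$.
- The ratio $T_s(x)/x$ is nondecreasing on $[1,\infty)$.
- For $x\ge0$, $\ \frac12(1+\sqrt{2x})^s\le T_s(1+x)\le e^{s\sqrt{2x}}$.
- For complex $z$, $\ |T_s(z)|\le T_s(1+|z-1|)$ and $|T_s(z)|\le(2|z|+1)^s$.
- If $\deg p<s$ and $|p|\le1$ at the zeros of $T_s$, the Chebyshev coefficients of $p$ have modulus at most $2$.

**Fact A.2 (Cauchy's estimate).** Suppose $|p|\le S$ on a complex disc. Deleting the terms of degree at least $s$ from its Taylor expansion at the center changes $p$ by at most $2^{1-s}S$ on the concentric disc of half the radius.

**Fact A.3 (Counting).** An interval of length $l$ contains a point at distance at least $l/(2k)$ from any $k$ given reals. A list of $m$ affine inequalities in at most $k$ variables has at most $\sum_{i\le k}\binom mi\le(m+1)^k$ truth patterns.

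**Fact A.4 (Higham, 2002, Lemma 19.3 and Theorem 19.4).** Apply floating-point Householder QR to $[\hat y_1,\dots,\hat y_r]\in\mathbb R^{n\times r}$, with $r\le n$ and $n^22^{-B}\le c$. Let $\hat v_j$ be the computed value of $P_1\cdots P_je_j$. There are exactly orthonormal $v_1,\dots,v_r$ such that
$$\|\hat v_j-v_j\|\le Cn^22^{-B},\qquad \operatorname{dist}\big(\hat y_j,\operatorname{span}(v_1,\dots,v_j)\big)\le Cn^22^{-B}\|\hat y_j\|.$$

**Fact A.5 (Minami, 1996; Combes et al., 2009).** Let $M$ be a fixed symmetric $n\times n$ matrix, and let $D$ be diagonal with independent entries uniform on $[0,\mu]$. A fixed interval $I$ contains two or more eigenvalues of $M+D$ with probability at most $(\pi n|I|/\mu)^2$.

## B Proofs for Section 2

Rescale so that $\lambda_{k+1}=1$. The matrix $H=U^\top G\in\mathbb R^{k\times b}$ is standard Gaussian. Set
$$t=\left\lceil\frac{4k}b\right\rceil,\quad R=\frac{2k}{\sqrt\delta},\quad R'=\frac{2n}{\sqrt\delta},\quad \alpha=\frac{\delta}{16k^3},\quad\chi=\frac{\alpha\Delta}{2R},\quad\rho=\frac{\alpha\chi}{16Rkt},\quad\gamma=\frac\varepsilon{20}.$$
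For a large enough constant in (1),
$$\omega:=\sqrt\eta\le\frac{\gamma\alpha\rho}{50\,ktR'}.\tag{4}$$
Recall that $w$ is *visible* if $\|H^\top w\|>\alpha\|w\|$.

### B.1 Making Every Vector Visible

Let $\mathcal E$ be the event that $\|H\|_{\mathrm F}\le R$, that $\|G\|\le R'$, and that every block of $b$ consecutive rows of $H$ has least singular value at least $4\alpha$.

By Markov's inequality, each of the first two conditions fails with probability at most $\delta/4$. If a $b\times b$ block has least singular value below $4\alpha$, some row is within $4\alpha\sqrt b$ of the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$. The third condition thus fails with probability at most $4\alpha kb^{3/2}\le\delta/4$. Hence $\Pr(\mathcal E)\ge1-3\delta/4$.

The first lemma is a quantitative form of the controllability test of Hautus (1969).

**Lemma B.1.** *On $\mathcal E$, if $w$ is not visible, then $\|(\Lambda-\theta I)w\|\ge\chi\theta\|w\|$ for all $\theta>0$.*

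*Proof.* The set $J=\{i\le k:|\lambda_i-\theta|<\Delta\theta/2\}$ consists of consecutive indices. If it contained both $i$ and $i+b$, then
$$\frac{\lambda_{i+b}}{\lambda_i}>\frac{1-\Delta/2}{1+\Delta/2}\ge1-\Delta,$$
contrary to the definition of $\Delta$. So $|J|\le b$.

Take $\|w\|=1$, and let $x$ be the norm of $w$ outside $J$. Then
$$\alpha\ge\|H^\top w\|\ge4\alpha(1-x)-Rx,$$
which gives $x\ge\alpha/R$. Therefore $\|(\Lambda-\theta I)w\|\ge\Delta\theta x/2\ge\chi\theta$. ∎

**Lemma B.2.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and the following is true. For every $y\ne0$ there is a monic $p$ of degree less than $t$, with roots in $\{\lambda_1,\dots,\lambda_k\}$, such that $p(\Lambda)y$ is visible.*

*Proof.* Suppose first that the support of $y$ carries fewer than $t$ distinct eigenvalues. Let $p$ have a simple root at all but one of them. Then $p(\Lambda)y$ is a nonzero eigenvector of $\Lambda$, and it is visible on $\mathcal E$ by Lemma B.1.

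For all other $y$ we use a maximal-volume basis (cf. Goreinov & Tyrtyshnikov, 2001). Choose $S\subseteq\{1,\dots,k\}$ of size $t$ to maximize
$$\prod_{i\in S}|y_i|\prod_{i,j\in S,\ i<j}|\lambda_i-\lambda_j|,$$
breaking ties by a fixed rule. The maximum is positive. For $j\in S$, let $p_j$ be the Lagrange basis polynomial on the nodes $(\lambda_i)_{i\in S}$, and define
$$Y_{ij}=p_j(\lambda_i)\,y_i/y_j\qquad(i\le k,\ j\in S).$$
The rows of $Y$ indexed by $S$ form the identity. For $i\notin S$, the value $|Y_{ij}|$ is the factor by which the objective changes when $i$ replaces $j$. Thus $\|Y\|_{\max}\le1$. Each column of $Y$ is a nonzero multiple of some admissible $p(\Lambda)y$, so it suffices to find a visible column.

*Discretization.* Let $K=\lceil24k^3/\delta\rceil$. The *type* of $y$ records $S$, the sign vector of $y$ in $\{-,0,+\}^k$, and the truth values of
$$|Y_{ij}|\ge l/K\qquad(i\le k,\ j\in S,\ 1\le l\le K).$$
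Two vectors of the same type have matrices with $\|Y-Y'\|_{\max}\le1/K$.

Fix $S$ and the signs. Each inequality is then either always false or affine in the variables $\log|y_i|$, for $i$ in the support. By Fact A.3, the number of types is at most
$$6^k(k^2K+1)^k\le(12k^2K)^k.$$
Fix one representative of each type. These choices do not depend on $H$.

*Union bound.* For a representative $Y'$, condition on the rows of $H$ outside $S$. Then $H^\top Y'$ is a translate of a $b\times t$ standard Gaussian matrix. With $x=2\sqrt kR/K\le1$, this gives
$$\Pr\big(\|H^\top Y'\|_{\max}\le x\big)\le x^{bt}\le x^{4k}.$$
The probability that this happens for some representative is at most
$$(12k^2Kx^4)^k=\left(\frac{3072\,k^8}{\delta^2K^3}\right)^k\le\frac\delta4.$$

Outside this event, and on $\mathcal E$, every $Y$ satisfies $\|H^\top Y\|_{\max}>x-\sqrt kR/K=\sqrt kR/K$. Its columns have norm at most $\sqrt k$, and $R/K\ge\alpha$. So one column is visible. ∎

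From now on we fix $G$ in the event of Lemma B.2. The rest of the proof is deterministic.

**Lemma B.3.** *For every $y\ne0$ there is a monic $p$ of degree less than $t$ such that*
$$\|H^\top p(\Lambda)y\|\ge\tfrac\alpha3\|p(\Lambda)y\|,$$
*and each root $\theta$ of $p$ is real, with $\theta\ge1$ and $|\theta-\lambda_i|\ge\rho\theta$ for all $i\le k$.*

*Proof.* Among monic polynomials with all roots in $[1,\infty)$ that make $y$ visible, choose $p_0$ of least degree. By Lemma B.2, $\deg p_0<t$.

For each root $\theta$ of $p_0$, Fact A.3 gives $\theta'\in[\theta,(1+4k\rho)\theta]$ at distance at least $2\rho\theta\ge\rho\theta'$ from $\lambda_1,\dots,\lambda_k$. Replace the roots by these points one at a time, and call the result $p$.

One replacement changes a vector $(\Lambda-\theta I)w$ into $(\Lambda-\theta'I)w$. Here $w=f(\Lambda)y$, where $f$ is monic, has all roots in $[1,\infty)$ and has degree $\deg p_0-1$. By minimality, $w$ is not visible. Lemma B.1 therefore bounds the change by
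$$4k\rho\theta\|w\|\le\frac{4k\rho}{\chi}\|(\Lambda-\theta I)w\|=\frac{\alpha}{4Rt}\|(\Lambda-\theta I)w\|.$$
After fewer than $t$ replacements,
$$\|p(\Lambda)y-p_0(\Lambda)y\|\le\Big[\Big(1+\frac\alpha{4Rt}\Big)^t-1\Big]\|p_0(\Lambda)y\|\le\frac{\alpha}{2R}\|p_0(\Lambda)y\|.$$
Hence $\|H^\top p(\Lambda)y\|\ge\frac\alpha2\|p_0(\Lambda)y\|\ge\frac\alpha3\|p(\Lambda)y\|$. ∎

### B.2 A Wide Block Inside the Perturbed Krylov Space

Fix any $E,E',\tilde G$ satisfying (2). Let $\tilde M=M+E$, with ordered eigenvalues $\tilde\lambda_i\ge-\eta$. Write $\mathcal S(I)$ for the span of its eigenvectors with eigenvalue in $I$. By Fact A.3, choose $\tau\in[1+\gamma,1+2\gamma]$ at distance at least $\gamma/(2k)$ from all eigenvalues of $M$.

**Lemma B.4.** *There is a $k$-dimensional subspace $\mathcal V$ with*
$$\mathcal S((\tau,\infty))\subseteq\mathcal V\subseteq\mathcal S([1-\omega,\infty))\tag{5}$$
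*and a linear map $\Gamma:\mathcal V\to\mathcal V^\perp$ such that*
$$x+\Gamma x\in\mathcal K_t(\tilde M,\tilde G)\quad\text{for all }x\in\mathcal V,\qquad\|\Gamma\|\le L:=\frac{24R'}{\alpha}\left(\frac2\rho\right)^t.$$

*Proof.* *The subspace.* For $i\le k$, let $\phi_i$ be the projection of $u_i$ onto $\mathcal S([\lambda_i-\omega,\lambda_i+\omega])$. Since
$$\omega\|u_i-\phi_i\|\le\|(\tilde M-\lambda_iI)u_i\|\le\eta,$$
we have $\|u_i-\phi_i\|\le\omega$. Put $\Phi=[\phi_1,\dots,\phi_k]$ and $\mathcal V=\operatorname{range}\Phi$. By (4), $\|\Phi-U\|\le1/2$, so $\dim\mathcal V=k$.

The right inclusion in (5) holds by construction. For the left one, note that $\eta\le\omega<\gamma/(2k)$. By Weyl's inequality, $M$ and $\tilde M$ have the same number $k_1\le k$ of eigenvalues above $\tau$. The independent vectors $\phi_1,\dots,\phi_{k_1}$ lie in $\mathcal S((\tau,\infty))$, so they span it.

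*The factorization.* Let $v\perp\mathcal K_t(\tilde M,\tilde G)$, and write $v=\Phi y+z$ with $z\perp\mathcal V$. We claim that
$$\|\Phi y\|\le L\|z\|.\tag{6}$$
Assume $y\ne0$ and take $p$ from Lemma B.3. Its roots are at distance at least $\rho$ from each $\lambda_i$, $i\le k$. For $|x-\lambda_i|\le\omega$ we therefore have
$$\left|\frac{p(x)}{p(\lambda_i)}-1\right|\le\Big(1+\frac\omega\rho\Big)^t-1\le\frac{2t\omega}\rho.$$
Thus $p(\tilde M)\phi_i=p(\lambda_i)(u_i+\psi_i)$ with $\|\psi_i\|\le3t\omega/\rho$. This is (3), with $\|\Psi\|\le3\sqrt k\,t\omega/\rho$. By (2) and (4),
$$\|\tilde G^\top(U+\Psi)-H^\top\|\le R'(\eta+2\|\Psi\|)\le\alpha/6.$$
Since $\deg p<t$, we have $\tilde G^\top p(\tilde M)v=0$. Combining this with Lemma B.3,
$$\frac\alpha6\|p(\Lambda)y\|\le\|\tilde G^\top p(\tilde M)\Phi y\|=\|\tilde G^\top p(\tilde M)z\|\le2R'\|p(\tilde M)z\|.$$

The separation of the roots gives $\|p(\Lambda)y\|\ge\rho^t|p(0)|\,\|y\|$. By (5), $z\in\mathcal S([-\eta,\tau])$. On this interval $|x-\theta|\le2\theta$ for every root $\theta$, so $\|p(\tilde M)z\|\le2^t|p(0)|\,\|z\|$. As $\|\Phi\|\le2$, claim (6) follows.

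*The map.* By (6), the assignment $z\mapsto\Phi y$ is a well-defined linear map on a subspace of $\mathcal V^\perp$, with norm at most $L$. Extend it by zero on the orthogonal complement of that subspace to obtain $F:\mathcal V^\perp\to\mathcal V$. Set $\Gamma=-F^\top$. For $x\in\mathcal V$ and every $v$ as above,
$$\langle x+\Gamma x,v\rangle=\langle x,\Phi y\rangle-\langle x,Fz\rangle=0.$$
Hence $x+\Gamma x\in\mathcal K_t(\tilde M,\tilde G)$. ∎

### B.3 Proof of Theorem 2.1

The remaining steps adapt the Chebyshev argument of Musco & Musco (2015). Let $\zeta=\gamma/k$, and let $s\ge1$ be the least integer with
$$T_s(1+\gamma/2)^2\ge4L^2/\zeta.\tag{7}$$
By Fact A.1, $s=O(\gamma^{-1/2}\log(L/\zeta))$. We also have $t\le5k/b$ and $\log(2/\rho)=O(\log(k/(\delta\Delta)))$. So $t+s\le q$ for a large enough constant in (1). It follows that $\mathcal Q$ contains $f(\tilde M)(x+\Gamma x)$ whenever $x\in\mathcal V$ and $\deg f\le s$.

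Define
$$m=\#\{i:\lambda_i>1+4\gamma\}\le k,\qquad \ell=\#\{i>k:\lambda_i\ge1-2\gamma\}\ge1.$$

**Lemma B.5.** *We have $\dim\mathcal Q\ge k$. The ordered Ritz values $\vartheta_i$ of $\tilde M$ in $\mathcal Q$ satisfy*
$$\vartheta_i\ge\tilde\lambda_i-\zeta\quad(i\le m),\qquad\vartheta_i\ge\tilde\lambda_{i+\ell}-\zeta\quad(m<i\le k).$$

*Proof.* In each case we give a subspace of $\mathcal Q$ of dimension at least $i$ on which the Rayleigh quotient is at least the stated value. Taking $i=k$ also proves the dimension bound.

*Case $i\le m$.* Here $\tilde\lambda_i\ge(1+\gamma/2)\tau$. Take $f=T_s(\cdot/\tau)$. Fact A.1 and (7) give $\zeta f(\tilde\lambda_i)^2\ge2L^2\tilde\lambda_i$.

Let $x$ range over the span of the top $i$ eigenvectors of $\tilde M$, which lies in $\mathcal V$. Put $x'=f(\tilde M)(x+\Gamma x)$. The vector $\Gamma x$ lies in $\mathcal S([-\eta,\tau])$, where $|f|\le1$. The two parts of $x'$ thus have disjoint spectral supports. The map $x\mapsto x'$ is injective, and
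$$x'^\top\big(\tilde M-(\tilde\lambda_i-\zeta)I\big)x'\ge\big[\zeta f(\tilde\lambda_i)^2-(\tilde\lambda_i+\eta)L^2\big]\|x\|^2\ge0.$$

*Case $m<i\le k$.* Take $f=T_s(\cdot/(1-\gamma))$. Restrict to those $x\in\mathcal V$ for which $x+\Gamma x$ is orthogonal to the eigenvectors of $\tilde M$ with indices $i+\ell+1,\dots,k+\ell$. These $k-i$ constraints leave dimension at least $i$. Again put $x'=f(\tilde M)(x+\Gamma x)$.

By (5), the projection of $x+\Gamma x$ onto $\mathcal S([1-\omega,\infty))$ has norm at least $\|x\|$. Since $(1-\omega)/(1-\gamma)\ge1+\gamma/2$, inequality (7) gives
$$\|x'\|^2\ge4L^2\|x\|^2/\zeta.$$
Eigenvalues of index above $k+\ell$ lie in $[-\eta,1-\gamma]$. There $|f|\le1$ and $x$ has no component, so this part of $x'$ has norm at most $L\|x\|$. The rest of $x'$ has indices at most $i+\ell$. As $\tilde\lambda_{i+\ell}+\eta\le2$,
$$x'^\top(\tilde M-\tilde\lambda_{i+\ell}I)x'\ge-2L^2\|x\|^2\ge-\zeta\|x'\|^2.\qquad∎$$

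*Proof of Theorem 2.1.* Let $z_1,\dots,z_k$ be the top Ritz vectors of $M+E'$ in $\mathcal Q$, and put $d_i=\lambda_i-z_i^\top Mz_i$.

Interlacing gives $d_i\ge-2\eta$. Weyl's inequality gives $z_i^\top Mz_i\ge\vartheta_i-3\eta$ and $|\tilde\lambda_j-\lambda_j|\le\eta$. Since $4\eta\le\zeta$, Lemma B.5 yields
$$d_i\le2\zeta\quad(i\le m),\qquad d_i\le\lambda_i-\lambda_{i+\ell}+2\zeta\quad(m<i\le k).$$

*Per-vector error.* The values $\lambda_{m+1},\dots,\lambda_{k+\ell}$ lie in $[1-2\gamma,1+4\gamma]$. Hence $|d_i|\le8\gamma\le\varepsilon$.

*Frobenius error.* By telescoping,
$$\|A-ZZ^\top A\|_{\mathrm F}^2-\|A-A_k\|_{\mathrm F}^2=\sum_{i\le k}d_i\le2\gamma+\sum_{j=1}^{\ell}(\lambda_{m+j}-\lambda_{k+j})\le8\gamma\ell.$$
Since $\|A-A_k\|_{\mathrm F}^2\ge\ell/2$, this is at most $\varepsilon\|A-A_k\|_{\mathrm F}^2$.

*Spectral error.* We use the trace argument of Gu (2015). Let $M_\perp$ be the compression of $M$ to the orthogonal complement of $z_1,\dots,z_m$. By interlacing, its $j$-th eigenvalue is at least $\lambda_{m+j}$. Its trace is $\sum_{j>m}\lambda_j+\sum_{i\le m}d_i$. Therefore
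$$\|A-ZZ^\top A\|^2\le\|M_\perp\|\le\lambda_{m+1}+\sum_{i\le m}d_i\le1+6\gamma\le1+\varepsilon.\qquad∎$$

### B.4 Proof of Proposition 2.2

In each case take $E'=0$, and let $\mathcal Q$ be the perturbed Krylov space.

For (a), let $k=1$, $M=I+4\varepsilon e_1e_1^\top$ and $E=I-M$. Then $\mathcal Q$ is spanned by $G$. The per-vector error tends to $4\varepsilon$ in probability.

For (c), take the same $M$ and $E=0$, and obtain $\tilde G$ by zeroing the first entry of $G$. This is allowed with probability tending to one. The per-vector error is $4\varepsilon$.

For (b), let $k=2$, $M=\operatorname{diag}(8,8(1-\Delta),1,\dots,1)$ and $E=8\Delta e_2e_2^\top$. The top eigenvalue of $M+E$ is double, so $\mathcal Q$ is orthogonal to a unit vector in $\operatorname{span}(e_1,e_2)$. The spectral error is then at least $2$, while the optimum is $1$. ∎

## C Proofs for Section 3.2

### C.1 Proof of Theorem 3.1

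Hats denote computed quantities. We write $\xi$ for a bound of the form $N^{O(1)}2^{-B}$, which may change between occurrences.

Step 2 performs exactly the operations of Householder QR on $[\hat y_1,\dots,\hat y_r]$. Let $Q=[v_1,\dots,v_r]$ be the orthonormal matrix from Fact A.4. Let $\Pi_j$ project onto its first $j$ columns, and put $\mathcal Q=\operatorname{range}Q$. Fact A.4 and the usual error bound for matrix-vector products give
$$\|\hat y_{j+b}-Mv_j\|\le\xi\lambda_1\qquad(j\le r).\tag{8}$$

*The iteration.* If $r=n$, then $\mathcal Q=\mathbb R^n$ and we take $E=0$, $\tilde G=G$. Otherwise $r=qb$. For $j\le r-b$, let $f_j=(I-\Pi_{j+b})Mv_j$. By (8) and Fact A.4, $\|f_j\|\le\xi\lambda_1$. Define
$$E=-\sum_{j\le r-b}(f_jv_j^\top+v_jf_j^\top),\qquad\tilde G=\Pi_bG.$$
Then $\|E\|\le2\sqrt r\max_j\|f_j\|\le\xi\lambda_1$, and Fact A.4 gives $\|\tilde G-G\|\le\xi\|G\|$.

Since $f_l^\top v_j=0$ for $j\le l+b$, we have, for $j\le r-b$,
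$$(M+E)v_j=\Pi_{j+b}Mv_j-\sum_{l<j-b}(f_l^\top v_j)\,v_l\ \in\ \operatorname{range}\Pi_{j+b}.$$
By induction, $\mathcal K_q(M+E,\tilde G)\subseteq\mathcal Q$.

*The extraction.* By (8), $\|\hat\Theta-Q^\top MQ\|\le\xi\lambda_1$. The eigensolver therefore returns a matrix within $\xi$ of the exact top eigenvectors $W$ of $Q^\top MQ+F$, for a symmetric $F$ with $\|F\|\le\xi\lambda_1$. Put $E'=QFQ^\top$. The columns of $Z=QW$ are top Ritz vectors of $M+E'$ in $\mathcal Q$, and $\|\hat Z-Z\|\le\xi$.

*Conclusion.* Apply Theorem 2.1 with accuracy $\varepsilon/2$. Our choice of $B$ gives $\xi\kappa^2\le\eta$, so (2) holds. The theorem is uniform over $E,E',\tilde G$, so their dependence on $G$ is allowed. Thus $Z$ is an $\varepsilon/2$-solution.

Replacing $Z$ by $\hat Z$ changes $Z^\top Z$ by at most $\xi$, each residual norm by at most $\xi\sqrt{\lambda_1}$, and each $z_i^\top Mz_i$ by at most $\xi\lambda_1$. Both optimal residuals are at least $\sqrt{\lambda_{k+1}}$, and $\xi\kappa^2\le\varepsilon/2$. Hence $\hat Z$ is an $\varepsilon$-solution. ∎

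### C.2 Proof of Corollary 3.2

Let $A'=[A,D^{1/2}]$. The eigenvalues $\lambda_i'$ of $A'A'^\top=M+D$ satisfy $\lambda_i\le\lambda_i'\le\lambda_i+\mu$.

Put $g=\delta\mu/(160n^3)$. If two of these eigenvalues are within $g$, both lie in one of at most $2n\mu/g$ fixed intervals of length $2g$. By Fact A.5, this has probability at most $8\pi^2n^3g/\mu\le\delta/2$.

Otherwise $A'$ has gap at least $g/(2\lambda_1)$ and squared condition number $\lambda_1'/\lambda_{k+1}'\le\lambda_1/\mu$. Apply Theorem 3.1 to $A'$ with parameters $\varepsilon/4$ and $\delta/2$. The norm guarantees for $A$ follow from
$$\|A-ZZ^\top A\|_\star\le\|A'-ZZ^\top A'\|_\star,\qquad\|A'-A'_k\|_\star^2\le\|A-A_k\|_\star^2+n\mu.$$
The per-vector error is at most $\varepsilon\lambda'_{k+1}/4+3\mu\le\varepsilon\lambda_{k+1}$. ∎

## D Proofs for Section 3.3

Notation in this appendix is independent of Appendix B. Let $h=k/2$, $a=1/(16h^2)$ and $P(x)=T_h(2x-1)$. The zeros of $P$ are
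$$\mu_i=\cos^2\frac{(2i-1)\pi}{4h}\in[4a,1],\qquad i=1,\dots,h.$$
We first show that adding these eigenvalues slows Lanczos on any matrix with spectrum in $[0,a]$.

### D.1 Slowing Down the Lanczos Recurrence

**Lemma D.1.** *Let $M=\operatorname{diag}(\mu_1,\dots,\mu_h)\oplus M_0$, with $0\preceq M_0\preceq aI$. Let $g=(g_1,\dots,g_h)\oplus g_0$ be a unit vector with $|g_i|\ge\nu>0$ for $1\le i\le h$. For all $q,B\ge1$, there is a $B$-bit Lanczos run of length $q$ from $g$ that lies in $\mathbb R^h\oplus\mathcal K_s(M_0,g_0)$, where*
$$s\le C\lceil q/h\rceil\big(B+\log(qh/\nu)\big).$$

*Proof.* Put $m=\lceil q/h\rceil$, $\tau=2^{-B}/(14h)$ and $w=\tau^2/q\le a$.

*Step 1: an exact run on a larger matrix.* Let $\Omega(x)=T_m(P(x)/w)$. With $2x-1=\cos\varphi$, its zeros solve $\cos(h\varphi)=w\xi$ for a zero $\xi$ of $T_m$. So $\Omega$ has $mh$ distinct zeros in $[0,1]$, forming one cluster of $m$ zeros within distance $w$ of each $\mu_i$. At each zero $|P'|\ge2h\sqrt{1-w^2}\ge h$, and hence $|\Omega'|\ge mh/w$.

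Form $\bar M$ by replacing each $\mu_i$ with its cluster. Form the unit vector $\bar g$ by replacing $g_i$ with $m$ copies of $g_i/\sqrt m$. Since $q\le mh$, exact Lanczos on $(\bar M,\bar g)$ produces $q$ orthonormal vectors $p_j(\bar M)\bar g$, with $\deg p_j=j-1$. Its coefficients $\alpha_j,\beta_j$ lie in $[0,1]$. We keep these coefficients.

*Step 2: each cluster collapses to one coordinate.* Fix $i$. Let $y_j\in\mathbb R^m$ be the part of the $j$-th Lanczos vector in cluster $i$, with $y_0=0$. For a diagonal $D$ with $\|D\|\le w$,
$$\beta_{j+1}y_{j+1}=(\mu_i-\alpha_j)y_j-\beta_jy_{j-1}+Dy_j.\tag{9}$$
Taking the exterior product with $y_j$ gives
$$\beta_{j+1}\,y_j\wedge y_{j+1}=\beta_j\,y_{j-1}\wedge y_j+y_j\wedge Dy_j.$$
Summing, and using $1-|\cos\theta|\le|\sin\theta|$, we obtain
$$\beta_{j+1}\big(\|y_j\|\|y_{j+1}\|-|\langle y_j,y_{j+1}\rangle|\big)\le\beta_{j+1}\|y_j\wedge y_{j+1}\|\le qw=\tau^2.\tag{10}$$

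Call $j$ *large* if $\|y_j\|\ge\tau$, and *small* otherwise. Define signs by $\sigma_0=1$, $\sigma_1=\operatorname{sign}g_i$ and
$$\sigma_{j+1}=\begin{cases}\sigma_j\operatorname{sign}\langle y_j,y_{j+1}\rangle&\text{if $j$ is large},\\-\sigma_{j-1}&\text{if $j$ is small},\end{cases}$$
where $\operatorname{sign}0=1$. Put $x_j=\sigma_j\|y_j\|$, so that $x_1=g_i$. By (10) for large $j$, and directly for small $j$,
$$\beta_{j+1}\big|x_jx_{j+1}-\langle y_j,y_{j+1}\rangle\big|\le\begin{cases}\tau^2&\text{if $j$ is large},\\2\tau&\text{if $j$ is small}.\end{cases}\tag{11}$$
We claim that
$$\big|\beta_{j+1}x_{j+1}-(\mu_i-\alpha_j)x_j+\beta_jx_{j-1}\big|\le4\tau.\tag{12}$$

If $j$ is small, the choice of signs and (9) give
$$|\beta_{j+1}x_{j+1}+\beta_jx_{j-1}|\le\|\beta_{j+1}y_{j+1}+\beta_jy_{j-1}\|\le2\tau.$$
The remaining term in (12) is at most $\tau$.

If $j$ is large, take the inner product of (9) with $y_j/x_j$. By (11), the left side is within $\tau$ of $\beta_{j+1}x_{j+1}$. The quantity $\beta_j\langle y_{j-1},y_j\rangle/x_j$ is within $2\tau$ of $\beta_jx_{j-1}$. This follows from (11) if $j-1$ is large, and from $\|y_{j-1}\|<\tau$ otherwise. The term involving $D$ is at most $w\le\tau$. This proves (12).

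*Step 3: the other coordinates are close to low degree.* On the complex disc $|z|\le2a$,
$$|P(z)|=\prod_i|1-z/\mu_i|\le\exp\Big(2a\sum_i\mu_i^{-1}\Big)=e^{1/4}<2,$$
because $\sum_i\mu_i^{-1}=|P'(0)/P(0)|=2h^2$. Fact A.1 then gives $|\Omega(z)|\le(6/w)^m$.

Each zero $x$ of $\Omega$ is at distance at least $a\ge w$ from this disc. Also $|p_j(x)|\le\sqrt m/\nu$, since the Lanczos vectors have unit norm. As $\deg p_j<mh$, Lagrange interpolation yields
$$|p_j(z)|\le\sum_{\Omega(x)=0}\frac{|p_j(x)|\,|\Omega(z)|}{|z-x|\,|\Omega'(x)|}\le S:=\frac{\sqrt m}{\nu}\left(\frac6w\right)^m.$$
Let $s=\lceil\log_2(2S/\tau)\rceil$, which satisfies the stated bound. Let $\bar p_j$ consist of the terms of $p_j$ of degree less than $s$. By Fact A.2, $|p_j-\bar p_j|\le\tau$ on $[0,a]$.

*Step 4: the perturbed run.* Let $x_j^{(i)}$ be the scalar from Step 2 for cluster $i$, and set
$$v_j=(x_j^{(1)},\dots,x_j^{(h)})\oplus\bar p_j(M_0)g_0.$$
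Then $v_1=g$, and $v_j$ lies in the required subspace. Comparison with the exact run gives three bounds:

- the error in $\|v_j\|^2$ is at most $3\tau$;
- by (12), the recurrence error is at most $4\tau\sqrt h+3\tau$;
- by (11), $\beta_{j+1}|v_j^\top v_{j+1}|\le2h\tau+3\tau$.

Each is at most $7h\tau=2^{-B}/2$. Since $\|M\|\ge1/2$, Definition 3.3 is satisfied. ∎

### D.2 Proof of Theorem 3.4

Put $a_0=a/2$. Let $M_0$ be diagonal, with $h$ leading eigenvalues
$$(1+4\varepsilon+\varepsilon i/h)\,a_0,\qquad i=1,\dots,h.$$
Its other $n-k$ eigenvalues are the zeros of $T_{n-k}(2x/a_0-1)$. Take $M$ as in Lemma D.1 and $A=M^{1/2}$.

We have $a_0/2\le\lambda_{k+1}\le a_0$, so $\kappa\le4k$. Consecutive $\mu_i$ differ by at least $2/h^2$, and $\mu_h\ge4a$. The leading eigenvalues of $M_0$ have relative gaps at least $\varepsilon/k$. Hence $\Delta\ge\varepsilon/k^2$.

A coordinate of a uniform unit vector has modulus below $\nu$ with probability at most $\nu\sqrt n$. With probability at least $1-1/n$, all coordinates of $g$ thus have modulus at least $\nu=n^{-3}$. Since $q\le n^2$ and $\log_2n\le B\le ck$, Lemma D.1 gives a run inside $\mathcal W=\mathbb R^h\oplus\mathcal K_s(M_0,g_0)$, with
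$$s\le C(q/h+1)B\le c_1k/\sqrt\varepsilon\le n-k.$$
The constant $c_1$ can be made arbitrarily small by decreasing $c$.

Choose a unit vector $v$ in the span of the $h$ leading eigenvectors of $M_0$, orthogonal to $\mathcal K_{h-1}(M_0,g_0)$. We show that $v$ is almost orthogonal to $\mathcal W$.

Let $p(M_0)g_0$ be a unit vector, with $\deg p<s$. Then $|p|\le n^3$ at the $n-k$ Chebyshev nodes. By Fact A.1, on the disc $|z-a_0|\le10\varepsilon a_0$,
$$|p(z)|\le2sn^3\,T_s(1+20\varepsilon)\le2n^4e^{7c_1k}.$$
Let $\bar p$ be the Taylor polynomial of $p$ at $a_0$ of degree $h-2$. By the choice of $v$, $\langle v,\bar p(M_0)g_0\rangle=0$. The leading eigenvalues of $M_0$ are within $5\varepsilon a_0$ of $a_0$, so Fact A.2 gives
$$|\langle v,p(M_0)g_0\rangle|\le8n^4e^{7c_1k}\,2^{-k/2}\le1/n.$$
The last inequality holds for small enough $c$, since $n\le2^{ck}$.

Let $\Pi$ project onto $\mathcal W$. We have shown that $\|\Pi v\|^2\le n^{-2}\le\varepsilon/4$. For every $Z$ with columns in $\mathcal W$,
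$$\|A-ZZ^\top A\|^2\ge\|(I-\Pi)A\|^2\ge\frac{\|(I-\Pi)v\|^2}{\|A^{-1}v\|^2}\ge\Big(1-\frac\varepsilon4\Big)(1+4\varepsilon)a_0>(1+\varepsilon)^2\lambda_{k+1}.$$
So the span of the run contains no $\varepsilon$-solution. ∎
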